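\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\samp}{\textsf{SAMP}}
\newcommand{\accept}{\textsf{Accept}}
\newcommand{\reject}{\textsf{Reject}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}

\title{Testing monotonicity of distributions in the streaming model:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Vasudev's main theorem on streaming distribution testing says that
monotonicity of a distribution over $[n]$ can be tested in one pass with $O(m)$
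bits of memory and $O(n\log n/(m\epsilon^8))$ samples, whenever
$\log^2 n/\epsilon^6\le m\le\sqrt n/\epsilon^3$. We give a short, self-contained
proof for this whole range, with $\epsilon^6$ in place of $\epsilon^8$. Our tester
stores the first few samples, divides their empirical distribution by the monotone
distribution that fits them best, and averages this ratio, capped, over the rest of
the stream. The analysis needs only the inequalities of Markov, Chebyshev and
Hoeffding.
\end{abstract}

\section{Introduction}

A distribution tester receives independent samples from an unknown distribution $D$
over $[n]=\{1,\dots,n\}$ and decides whether $D$ has a given property or is far from
every distribution that has it. Many properties can be tested from far fewer than $n$
samples, but even these may be too many to keep. In the streaming model each sample is
seen once and the tester has only $m$ bits of memory. The question is then how the
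number of samples must grow as $m$ shrinks.

This note concerns monotonicity, the property that $D(1)\ge\dots\ge D(n)$. Roy and
Vasudev (\cite{RV23}) gave a trade-off for it that is nearly optimal for constant
$\epsilon$. Their tester cuts the domain into intervals, estimates the weight of each,
runs a collision test inside each, adds up the weights of the intervals that fail, and
finally checks whether a learnt histogram is close to monotone. We show that one
average, compared with one threshold, can replace all of these steps.

\subsection{Related work}

Batu et al (\cite{BKR04}) introduced monotonicity testing and reduced it to uniformity
testing on intervals. Canonne et al (\cite{CDGR18}) extended that approach to other
shapes. Acharya et al (\cite{ADK15}) instead learn a hypothesis and then run a
$\chi^2$-type test against it. These works do not restrict memory.

For streams, Diakonikolas et al (\cite{DGKR19}) test uniformity by storing a small set
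of samples and counting its collisions with later ones. Canonne and Yang (\cite{CY24})
gave simpler streaming testers for uniformity and closeness. For monotonicity, the only
earlier streaming argument that we know is that of \cite{RV23}, which applies the
tester of \cite{DGKR19} to each interval of Birg\'e's partition (\cite{Bir87}). We use
none of its lemmas.\footnote{Statement numbers refer to the arXiv version of
\cite{RV23}. Its Lemma 4.5, the collision estimate, needs a stronger hypothesis than
the one stated. As written it allows both sample sets to have size $O(1/\epsilon^4)$
however long the interval is, and on a long uniform interval such sets almost never
collide.}

The ingredients of our proof are known. The division into stored and streamed samples
is from \cite{DGKR19}, and weighting collisions by a learnt hypothesis follows the idea
of \cite{ADK15}. Our hypothesis is Grenander's maximum likelihood estimator
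(\cite{Gre56}; see \cite{JW09} for the discrete case). Lemma~\ref{lem:gren} is its
classical optimality condition (\cite{Lin83}). Wang and Ramdas (\cite{WR26}) study the
ratio in that lemma as a log-optimal e-value in their work on sequential tests of
monotonicity. Lemma~\ref{lem:stairs} is a standard bracketing bound built on Birg\'e's
partition, and a union bound over brackets is a usual way to analyze maximum likelihood
(\cite{vdG93}). What we add is the combination: the same stored samples serve both to
fit the hypothesis and to detect collisions, and a cap on the ratio controls the
variance for every $D$.

\subsection{Our results}

Both results hold for $\log^2 n/\epsilon^6\le m\le\sqrt n/\epsilon^3$ and use one pass
and $O(m)$ bits.
\begin{itemize}
\item We give a deterministic tester that distinguishes monotone distributions from
those that are not $7\epsilon$-close to monotone, using $O(n\log n/(m\epsilon^6))$
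samples (Theorem~\ref{thm:main}). This proves the guarantee of
\cite[Theorem 4.8]{RV23} by a different algorithm. Our memory bound includes the final
decision, whose space is left unbounded in \cite{RV23}. On a monotone input the tester
also learns a succinct description of $D$.
\item With one more step, which the first result does not need, the number of samples
drops to $O(n\log n/(m\epsilon^4)+m/\log n)$ (Theorem~\ref{thm:four}).
\end{itemize}

\section{Notation and Preliminaries}

A \samp\ query returns an independent sample from $D$. The uniform distribution over
$[n]$ is $\U$, logarithms are to base $2$, and $u_+=\max(u,0)$. The total variation
distance is $d_{TV}(D,G)=\frac12|D-G|_1=\sum_x(G(x)-D(x))_+$. We call $D$
\emph{$\delta$-close to monotone} if $d_{TV}(D,M)\le\delta$ for some monotone
distribution $M$. For a distribution $P$ we write $\E_P[f]=\sum_xP(x)f(x)$. Operations
on functions are pointwise, with $0/0=0$ and $c/0=\infty$ for $c>0$.

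We assume that $n\ge2$ and that $\epsilon$ is given as a fraction of $O(\log n)$-bit
integers. We also assume $\epsilon<1/7$, since otherwise there is nothing to reject.

\begin{lemma}[Hoeffding \cite{Hoe63}]\label{lem:hoef}
Let $\tD$ be the empirical distribution of $k$ independent samples from $D$, let
$\phi:[n]\to[0,2]$ be fixed, and let $t>0$. Then
$\Pr\big[\E_{\tD}[\phi]<\E_D[\phi]-t\big]\le e^{-kt^2/2}$.
\end{lemma}

The tester fits a monotone distribution to its stored samples by the following greedy
rule.

\begin{definition}[Grenander estimator]\label{def:gren}
Let $P$ be a distribution over $[n]$. Start with $a=0$. While $a<n$, let $b$ be the
largest integer in $(a,n]$ that maximizes the average $P((a,b])/(b-a)$, set $G$ equal
to this average on the \emph{block} $(a,b]$, and replace $a$ by $b$. The function $G$
is the \emph{Grenander estimator} of $P$.
\end{definition}

\begin{lemma}\label{lem:gren}
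The Grenander estimator $G$ of $P$ is a monotone distribution, positive wherever $P$
is. Every monotone distribution $M$ satisfies $\E_M[P/G]\le1$.
\end{lemma}
\begin{proof}
Since $G$ averages $P$ over each block, it is a distribution and is positive wherever
$P$ is. If a block had a smaller average than the next one, their union would have
been a better choice of block. Hence $G$ is monotone.

For $t$ in a block $(a,b]$, the choice of $b$ gives $P((a,t])\le(t-a)G(b)$, so
$\sum_{a<x\le t}P(x)/G(x)\le t-a$. Adding over blocks gives
$\sum_{x\le t}P(x)/G(x)\le t$ for all $t\in[n]$. With $M(n+1)=0$,
\[
\E_M[P/G]=\sum_{t=1}^n\big(M(t)-M(t+1)\big)\sum_{x\le t}\frac{P(x)}{G(x)}
\le\sum_{t=1}^n\big(M(t)-M(t+1)\big)\,t=1.\qedhere
\]
\end{proof}

\section{Testing monotonicity}

Let $\tD$ be the empirical distribution of the stored samples and let $G$ be its
Grenander estimator. The tester estimates
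\[
\E_D[\tD/G]=\E_{\tD}[D/G].
\]
If $D$ is monotone, the left side is at most $1$ by Lemma~\ref{lem:gren}, whichever
samples were stored. If $D$ is far from monotone, then it is far from $G$. The right
side should then be near $\E_D[D/G]=1+\chi^2(D,G)\ge1+\Omega(\epsilon^2)$. Two points
need care. The estimator $G$ depends on the stored samples, which we handle by a union
bound. The ratio $\tD/G$ may be large, which we handle by capping it.

\subsection{Detecting distance from a monotone distribution}

The union bound is over a small family of staircases, which appears only in the
analysis.

\begin{lemma}\label{lem:stairs}
Let $1/n\le\alpha\le1$ and $L=\lceil2\log n/\alpha\rceil$. There is a family $\HH$ of
at most $4^L$ positive functions on $[n]$ such that, for every monotone distribution
$G$, some $H\in\HH$ satisfies $G\le H$ and $|H|_1\le1+4\alpha$.
\end{lemma}
\begin{proof}
Let $\rho=1+\alpha\ge2^\alpha$, so that $\rho^L\ge n^2$. For each sequence of integers
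$0\le i_0\le\dots\le i_{L-1}\le L$, put in $\HH$ the function that equals $\rho^{-i_j}$
on $[n]\cap[\rho^j,\rho^{j+1})$ for every $j$. There are $\binom{2L}{L}\le4^L$ such
sequences.

Extend $G$ to a non-increasing density on $(0,\infty)$ by setting
$g(t)=G(\lceil t\rceil)$ for $t\le n$ and $g(t)=0$ for $t>n$. Let $i_j$ be the largest
integer in $[0,L]$ with $\rho^{-i_j}\ge g(\rho^j)$. This sequence is non-decreasing, so
it defines some $H\in\HH$. For $x\in[n]\cap[\rho^j,\rho^{j+1})$,
\[
G(x)\le g(\rho^j)\le H(x)\le\rho\,g(\rho^j)+\rho^{-L}\le\rho\,g(x/\rho)+n^{-2}.
\]
Therefore $|H|_1\le\rho\int_0^\infty g(t/\rho)\,dt+1/n=\rho^2+1/n\le1+4\alpha$.
\end{proof}

The next lemma holds for all monotone $G$ at once, so $G$ may be chosen after the
samples are seen.

\begin{lemma}\label{lem:gap}
Let $\alpha=\epsilon^2\ge1/n$, and let $\tD$ be the empirical distribution of
$k\ge\log n/\alpha^3$ samples from any distribution $D$. With probability at least
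$99/100$, every monotone distribution $G$ with $d_{TV}(D,G)>7\epsilon$ satisfies
\[
\E_{\tD}\big[\min(D/G,2)\big]\ge1+30\alpha.
\]
\end{lemma}
\begin{proof}
For $H\in\HH$ let $\phi_H=\min(D/H,2)$. Note that $k\alpha^2\ge\log n/\alpha\ge L/3$.
By Lemma~\ref{lem:hoef} and a union bound, $\E_{\tD}[\phi_H]\ge\E_D[\phi_H]-10\alpha$
for all $H\in\HH$, except with probability
$4^Le^{-50k\alpha^2}\le4^Le^{-16L}<1/100$.

Given $G$, take $H$ from Lemma~\ref{lem:stairs}. Since $\min(D/G,2)\ge\phi_H$, it
suffices to show that $\E_D[\phi_H]\ge1+40\alpha$. At every point,
\[
D\,\phi_H\ge2D-H+\frac{(H-D)_+^2}{H}.
\]
Indeed, the left side equals $2D-H+(H-D)^2/H$ where $D\le2H$, and it equals $2D$
elsewhere. Also $\sum_x(H(x)-D(x))_+\ge d_{TV}(D,G)>7\epsilon$, because $H\ge G$.
Summing the display and applying Cauchy--Schwarz, we get
\[
\E_D[\phi_H]\ge2-|H|_1+\frac{(7\epsilon)^2}{|H|_1}
\ge1-4\alpha+\frac{49\alpha}{1+4\alpha}\ge1+40\alpha,
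\]
where the last step uses $\alpha<1/49$.
\end{proof}

\subsection{Testing monotonicity in the streaming model}

The tester is Algorithm~\ref{alg:main}. Apart from the cap $B$, its statistic is a
count of collisions between stored and streamed samples, in which a collision at $x$
has weight proportional to $1/G(x)$.

\begin{algorithm}[ht]
\caption{Streaming Ratio Test}\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{\samp\ access to $D$, error parameter $\epsilon$, memory parameter $m$}
\Output{\accept\ or \reject}
Set $\alpha=\epsilon^2$, $k=\lceil m/\log n\rceil$, $B=n/(k\alpha)$ and
$N=\lceil B/\alpha^2\rceil$\;
Store the first $k$ samples, and let $\tD$ be their empirical distribution\;
Let $G$ be the Grenander estimator of $\tD$, and let $f=\min(\tD/G,\,B)$\;
Let $Z$ be the average of $f$ over the next $N$ samples\;
Output \accept\ if $Z\le1+5\alpha$, and \reject\ otherwise\;
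\end{algorithm}

\begin{theorem}\label{thm:main}
Let $m$ be an integer with $\log^2n/\epsilon^6\le m\le\sqrt n/\epsilon^3$. The
algorithm {\sc streaming ratio test} makes one pass over
$O\big(\frac{n\log n}{m\epsilon^6}\big)$ samples and uses $O(m)$ bits of memory. If $D$
is monotone, it outputs \accept\ with probability at least $2/3$. If $D$ is not
$7\epsilon$-close to monotone, it outputs \reject\ with probability at least $2/3$.
\end{theorem}
\begin{proof}
The range of $m$ gives $m^2\le n/\alpha^3\le nm$. Hence $\log n/\alpha^3\le k\le m\le n$,
and in particular $\alpha\ge1/n$. The number of samples is as claimed, since
$k\le m\le n/(m\alpha^3)$ and $N=\lceil n/(k\alpha^3)\rceil$.

Let $\mu=\E_D[f]$. Given the stored samples, $Z$ is an average of $N$ independent
variables in $[0,B]$ with mean $\mu$, so
\begin{equation}\label{eq:var}
\operatorname{Var}[Z]\le B\mu/N\le\alpha^2\mu.
\end{equation}

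\textbf{Completeness:} Let $D$ be monotone. By Lemma~\ref{lem:gren},
$\mu\le\E_D[\tD/G]\le1$. By \eqref{eq:var} and Chebyshev's inequality,
$\Pr[Z>1+5\alpha]\le1/25$.

\textbf{Soundness:} Let $D$ be not $7\epsilon$-close to monotone. Then
$d_{TV}(D,G)>7\epsilon$, because $G$ is monotone. For $u,v>0$ we have
$\min(u,v)\ge\min(u,2)-1/v$, since $v\ge2-1/v$. Applying this at each stored point,
\begin{equation}\label{eq:cap}
\mu=\E_{\tD}\Big[\min\Big(\frac DG,\frac{BD}{\tD}\Big)\Big]
\ge\E_{\tD}\big[\min(D/G,2)\big]-R,
\qquad\text{where } R=\frac1B\sum_{x:\,D(x)>0}\frac{\tD(x)^2}{D(x)}.
\end{equation}
As $k\tD(x)$ is binomial, $\E[\tD(x)^2]\le D(x)^2+D(x)/k$. Thus
$\E[R]\le(1+n/k)/B\le2\alpha$, and by Markov's inequality $R\le20\alpha$ with
probability at least $9/10$. Together with Lemma~\ref{lem:gap}, this gives
$\mu\ge1+10\alpha$ except with probability $11/100$. For such $\mu$, \eqref{eq:var} and
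Chebyshev's inequality give
\[
\Pr[Z\le1+5\alpha]\le\frac{\alpha^2\mu}{(\mu-1-5\alpha)^2}
\le\frac{1+10\alpha}{25}\le\frac2{25},
\]
as the first fraction decreases in $\mu$. So the algorithm accepts with probability at
most $19/100$.

\textbf{Space complexity:} The stored samples take $O(k\log n)=O(m)$ bits. Every block
of $G$ except possibly the last contains a stored sample, so there are at most $k+1$
blocks. Each is found by a scan over $b$ with $O(\log n)$ further bits. The function
$f$ vanishes outside the stored points, and its values are fractions of
$O(\log n)$-bit integers. While reading the next $N\le n$ samples we keep one counter
for each stored point. Then $Z$ is a sum of at most $k$ fractions of $O(\log n)$-bit
integers, which can be computed and compared with $1+5\alpha$ exactly in $O(k\log n)$
bits.
\end{proof}

\noindent\textbf{Remark.}
The soundness argument used only that $G$ is monotone and far from $D$. So for every
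$D$, the probability that the algorithm accepts and $d_{TV}(D,G)>7\epsilon$ is at most
$19/100$. If $D$ is monotone, then with probability at least $1-1/25-19/100>2/3$ the
algorithm accepts and holds a monotone histogram $G$ that takes $O(m)$ bits and is
$7\epsilon$-close to $D$.

\subsubsection{Improving the dependence on \texorpdfstring{$\epsilon$}{epsilon}}

The cap can be lowered when no point has very small probability. We arrange this by
mixing $D$ with the uniform distribution, a standard device (see \cite{Gol16}).

\begin{theorem}\label{thm:four}
For the same range of $m$, a randomized one-pass algorithm has the memory, completeness
and soundness guarantees of Theorem~\ref{thm:main} and uses
$O\big(\frac{n\log n}{m\epsilon^4}+\frac m{\log n}\big)$ samples.
\end{theorem}
\begin{proof}
Replace each sample, with probability $1/2$, by a uniform point. This gives samples
from $D'=(D+\U)/2$, which is monotone if $D$ is. For a monotone distribution $M$, the
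function $(2M-\U)_+$ is non-increasing and has mass at least $1$. Its normalization
$M'$ therefore satisfies
\[
d_{TV}(D,M')\le\sum_x\big(2M(x)-\U(x)-D(x)\big)_+=2\,d_{TV}(D',M).
\]
So it suffices to test $D'$ with error parameter $\epsilon/2$. From now on write $D$
for $D'$, so that $D\ge1/(2n)$.

Run Algorithm~\ref{alg:main} with $\alpha=\epsilon^2/4$, $k=\lceil64m/\log n\rceil$,
$B=8n/k+4/\alpha$ and $N=\lceil B/\alpha^2\rceil$. We still have $k\ge\log n/\alpha^3$
and $\alpha\ge\epsilon^6\ge1/n$, and the number of samples is
$k+N=O(k+n/(k\alpha^2))$. The only step to redo is \eqref{eq:cap}, for which we need a
nonnegative $R$ with $\E[R]\le2\alpha$.

Let $A=\{x:\tD(x)>BD(x)/2\}$. Outside $A$ we have $BD/\tD\ge2$, so the inequality in
\eqref{eq:cap} holds with $R=2\tD(A)$. By symmetry, $\E[\tD(A)]$ is the probability
that the first sample lies in $A$. Given that this sample is $x$, we have
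$\tD(x)=1/k+W$ with $W\ge0$ and $\E[W]\le D(x)$. Also $1/k\le2nD(x)/k\le BD(x)/4$.
Thus $x\in A$ requires $W>BD(x)/4$, which has probability at most $4/B$ by Markov's
inequality. Hence $\E[R]\le8/B\le2\alpha$.
\end{proof}

The first term dominates when $m\le\sqrt n\log n/\epsilon^2$. It agrees with the lower
bound $\Omega(n\log n/(m\epsilon^4))$ that \cite[Theorem 4.13]{RV23} derives from
\cite{DGKR19} for $n^{0.34}/\epsilon^{8/3}+n^{0.1}/\epsilon^4\le m\le\sqrt n/\epsilon^3$.
We neither use nor reprove that bound.

\section{Conclusion}

The streaming trade-off for monotonicity follows from two facts about monotone
distributions: the optimality condition for maximum likelihood, which gives
completeness, and a count of staircases, which gives soundness. We have not revisited
the results of \cite{RV23} on conditional sampling or on decomposable distributions.
The first fact relies on the convexity of the class, and it would be interesting to
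find a substitute for non-convex classes such as unimodal distributions.

\end{document}
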